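# A Short Proof of the Minimax Rate for Off-policy Evaluation in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Wang, Agarwal and Dudík that inverse propensity scoring (IPS) is minimax optimal, up to a constant factor, for off-policy evaluation in contextual bandits. The theorem concerns rewards with given bounds on their conditional mean and variance. It requires finite importance-weighted second moments, a positive mean bound wherever noise affects the target policy, a large enough sample size $n$, and a spread-out context distribution. For the last condition, it suffices that no context has probability above $1/n$. We derive both terms of the lower bound from one observation: an estimator cannot tell whether the rewards in a region have been set to zero if the sample would have shown no nonzero reward there anyway. The proof uses no testing inequality, divergence computation or concentration bound. It also recovers the published finite-sample theorem under the same hypotheses, with the constant 700 improved to 128.

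## 1 Introduction

In a contextual bandit, a decision maker sees a context, picks an action, and learns the reward of that action alone. A clinic, for instance, records how each patient responded to the prescribed treatment, but has no record of how other treatments would have worked. *Off-policy evaluation* uses such records, gathered under a *logging policy*, to estimate the average reward of a different *target policy*. The classical estimator is IPS [4], which reweights each reward by the ratio of the probabilities that the two policies give to the logged action.

How much better can any other estimator be? Li et al. [5] showed that, without contexts, the large-sample minimax mean squared error (MSE) is governed by the reward noise, and IPS can be far from optimal. The extended abstract [1] and its full version by Wang et al. [10] showed that many rare contexts change the answer. The risk acquires a second term, present even for deterministic rewards, and IPS becomes optimal up to a constant. An asymptotic precursor is due to Robins and Ritov [9].

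The proof in [10] treats the two terms by different reductions. The noise term is reduced to Gaussian mean estimation. For the second term, a deterministic reward function is drawn from a suitably tilted prior, and the problem is compared with one that has stochastic rewards. One must then prove a lower bound for the stochastic problem and also control the error of the comparison, since the policy value fluctuates under the prior. Mou et al. [7, Theorem 3] prove a local version under a fourth-moment condition, again using mixtures, and they already allow $n$ to be proportional to the number of contexts. Ma et al. [6] give a direct two-point proof for multi-armed bandits with bounded rewards. Their Bernoulli instances are not available in the present class when the variance bound is small.

This paper takes a shorter route, with the following contributions:

1. We obtain both terms from one inequality (Lemma 1), whose proof computes the variance of a sum of fair coins. The noise term uses a single coin. The context term uses at most $n$ coins, attached to cells obtained by sorting. No auxiliary estimation problem is involved.
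2. We deduce the rate theorem of [1], with its conditions made explicit (Corollary 1). We also deduce the finite-sample theorem of [10], with the same moment assumption and sample-size threshold and a better bound (Corollary 2).

The ingredients have a history. Placing independent coins on disjoint cells, many of which the sample misses, is Bakhvalov's method for lower bounds in Monte Carlo integration [2, 8]. Rare large observations are a standard hard case for mean estimation; see Devroye et al. [3]. The direction in which we perturb the mean reward for the noise term is that of Li et al. [5]. What we add is a formulation that covers both terms, together with a choice of cells that yields the exact weighted second moment, up to a constant, for nonuniform weights and atoms.

**Symbols and notations.** Contexts $x\in\mathcal X$ have distribution $\mathcal D_x$, actions are $a\in\mathcal A$, and $z=(x,a)$. The space $\mathcal X\times\mathcal A$ is standard Borel, which includes countable sets and Borel subsets of Euclidean space. All sets and functions are measurable. The logging and target policies are $\mu(a|x)$ and $\pi(a|x)$. As usual, $\pi$ is absolutely continuous with respect to $\mu$, with importance weight $\rho(z)=\pi(a|x)/\mu(a|x)$. We write $\mu(B)$ for the probability that a logged pair $z$ lies in $B$. Rewards have conditional distribution $\mathcal D(r|z)$, and the quantity to be estimated is $v^\pi=\mathbb E_\pi[r]=\mathbb E_\mu[\rho r]$. We set $0/0=0$ and $c/0=\infty$ for $c>0$.

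## 2 Main results

We state the lower bound and its consequences first. Complete proofs follow in Sections 2.2–2.4.

### 2.1 The minimax risk of off-policy evaluation

Fix $\mathcal D_x$, $\mu$, $\pi$ and two functions $\sigma,R_{\max}:\mathcal X\times\mathcal A\to[0,\infty)$. Let $\mathcal R$ be the class of reward distributions satisfying

$$0\le \mathbb E_{\mathcal D}[r|z]\le R_{\max}(z),\qquad \operatorname{Var}_{\mathcal D}[r|z]\le\sigma^2(z)\qquad\text{for all }z.$$

An estimator $\hat v$, possibly randomized, receives $n$ independent logged samples $(z_i,r_i)$. The minimax risk is

$$R_n:=\inf_{\hat v}\ \sup_{\mathcal D\in\mathcal R}\ \mathbb E\big[(\hat v-v^\pi)^2\big].$$

We assume throughout that

$$V_\sigma:=\mathbb E_\mu[\rho^2\sigma^2]<\infty,\qquad V_R:=\mathbb E_\mu[\rho^2R_{\max}^2]<\infty.$$

Our bound involves a set $L$ of rare context-action pairs, and we put $V_L:=\mathbb E_\mu[\rho^2R_{\max}^2\mathbf 1_L]$. In the main case, $L$ is the whole space. To say how large $n$ must be, choose $\delta\in(0,1/2]$ such that, for both $f=\rho\sigma$ and $f=\rho R_{\max}\mathbf 1_L$,

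$$\mu(B)\le\delta\quad\Longrightarrow\quad \mathbb E_\mu[f^2\mathbf 1_B]\le\tfrac12\,\mathbb E_\mu[f^2]. \tag{1}$$

Such a $\delta$ always exists, because $f^2$ is integrable.

**Theorem 1** (Lower bound). *Let $L$ and $\delta$ satisfy (1). Suppose that $\mu(\{z\})\le 1/n$ for every $z\in L$, and that*

$$n\ge\max\left\{\frac{16}{\delta},\ \frac{2}{\delta^2}\,\mathbb E_\mu\!\left[\frac{\sigma^2}{R_{\max}^2}\right]\right\}. \tag{2}$$

*Then*

$$R_n\ge\frac{V_\sigma+V_L}{128\,n}.$$

*If the expectation in (2) is infinite but $R_{\max}>0$ almost surely on $\{\rho\sigma>0\}$, the conclusion still holds with the second entry of the maximum replaced by a finite number. That number depends only on $\delta$ and the joint law of $(\rho,\sigma,R_{\max})$ under $\mu$.*

Taking $L$ to be the whole space gives Theorem 1 of [1].

**Corollary 1** (Minimax rate). *Suppose that $V_\sigma,V_R<\infty$ and that $R_{\max}>0$ almost surely on $\{\rho\sigma>0\}$. There is an $n_0$, depending only on the joint law of $(\rho,\sigma,R_{\max})$ under $\mu$, with the following property. If $n\ge n_0$ and no context has probability above $1/n$, then*

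$$\frac{V_\sigma+V_R}{128\,n}\ \le\ R_n\ \le\ \frac{V_\sigma+V_R}{n},$$

*and IPS satisfies the upper bound.*

The condition on contexts holds for every $n$ when $\mathcal D_x$ has a density. For finite $\mathcal X$ it reads $|\mathcal X|\ge Cn$, where $C=|\mathcal X|\max_x\mathcal D_x(\{x\})$ measures nonuniformity. The corresponding condition in [1] is $|\mathcal X|>Cn\log|\mathcal X|$.

The threshold $n_0$ need not grow with $|\mathcal X|$. For example, if $\sigma$ and $R_{\max}>0$ are constant and $\rho\le\bar\rho$, then $\delta=1/(2\bar\rho^2)$ satisfies (1), since $\mathbb E_\mu[\rho^2]\ge1$.

A footnote in [1] describes the threshold as depending only on the two policies. This has to be read with $\sigma$ and $R_{\max}$ fixed and nondegenerate. Indeed, the estimator $\hat v=0$ has MSE at most $\mathbb E_\pi[R_{\max}]^2$, however large $\sigma$ is. The full version [10] makes the dependence explicit, and we recover its statement as well.

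**Corollary 2** (Finite-sample form). *Suppose that $\rho\sigma$ and $\rho R_{\max}$ have finite moments of order $2+\epsilon$ under $\mu$, for some $\epsilon>0$. For $\gamma\in[0,1]$, let $\xi_\gamma(z)=\mathbf 1(\mu(\{z\})\le\gamma)$ and*

$$C_\gamma:=2^{2+\epsilon}\max_{f\in\{\rho\sigma,\ \xi_\gamma\rho R_{\max}\}}\frac{\mathbb E_\mu[f^{2+\epsilon}]^2}{\mathbb E_\mu[f^2]^{2+\epsilon}}.$$

*If $n\ge\max\{16C_\gamma^{1/\epsilon},\ 2C_\gamma^{2/\epsilon}\,\mathbb E_\mu[\sigma^2/R_{\max}^2]\}$, then*

$$R_n\ge\frac{V_\sigma+\mathbf 1(n\gamma\le1)\,\mathbb E_\mu[\xi_\gamma\rho^2R_{\max}^2]}{128\,n}.$$

These are the hypotheses of [10, Theorem 1]. Its conclusion has 700 in place of 128, and the factor $1-350n\gamma\log(5/\gamma)$ in place of the indicator. That factor never exceeds 1 and is negative when $n\gamma>1$. Corollary 2 therefore implies the published bound for every $\gamma$.

### 2.2 Switching rewards off at random

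We start from one reward distribution and let a fair coin decide, for each of several cells, whether its rewards are kept or replaced by zero.

**Lemma 1.** *Let $\mathcal D\in\mathcal R$, and let $B_1,\dots,B_m$ be disjoint sets of context-action pairs. With rewards drawn from $\mathcal D$, put*

$$v_j=\mathbb E_\mu[\rho r\mathbf 1_{B_j}],\qquad p_j=\mathbb P_\mu(z\in B_j,\ r\ne0).$$

*Then*

$$R_n\ge\frac14\sum_{j=1}^m v_j^2\,(1-p_j)^n.$$

*Proof.* Draw a sample $(z_i,r_i)_{i\le n}$ with rewards from $\mathcal D$. Independently, draw independent fair coins $b_1,\dots,b_m\in\{0,1\}$. Let $b(z)=b_j$ on $B_j$ and $b(z)=0$ outside the cells, and give the estimator the data $(z_i,b(z_i)r_i)_{i\le n}$. For fixed coins, these data are a sample from a member of $\mathcal R$ with policy value $\sum_j b_jv_j$. The worst-case MSE of the estimator is thus at least $\mathbb E[(\hat v-\sum_jb_jv_j)^2]$.

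Call cell $j$ *silent* if no $i$ has both $z_i\in B_j$ and $r_i\ne0$. This event depends only on the original sample and has probability $(1-p_j)^n$. The coin of a silent cell has no effect on the data.

Condition on the original sample, the coins of the cells that are not silent, and any internal randomness of the estimator. Then $\hat v$ is fixed, while the coins of the silent cells are still independent and fair. The conditional MSE is therefore at least the conditional variance of $\sum_jb_jv_j$, which equals $\frac14\sum_{j\text{ silent}}v_j^2$. Taking expectations proves the lemma. ∎

### 2.3 The two terms of the lower bound

A cell is likely to be silent if its rewards are rarely nonzero, or if it is rarely visited. The first possibility gives the noise term and the second gives the context term. For the second, we cut $L$ into cells of probability about $1/n$, in decreasing order of $w:=\rho R_{\max}$.

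**Lemma 2.** *If $\mu(\{z\})\le1/n$ for all $z\in L$, then $L$ has a partition $B_1,\dots,B_m$ into sets of probability at most $2/n$ such that, for every $j<m$,*

$$\mu(B_j)\ge1/n\qquad\text{and}\qquad w(z)\ge w(z')\quad\text{for all }z\in B_j,\ z'\in B_{j+1}.$$

*Proof.* For finite $L$, list the points by decreasing $w$ and close the current cell as soon as its probability reaches $1/n$.

The general case is the same procedure, with ties broken by identifying the space with a Borel subset of $(0,1)$. Let $S$ be the part of $L$ not yet used. If $\mu(S)\le2/n$, make $S$ the last cell. Otherwise, choose a quantile $t$ with $\mu(S\cap\{w>t\})\le1/n\le\mu(S\cap\{w\ge t\})$, and set

$$B(u)=S\cap\big(\{w>t\}\cup\{w=t,\ z\le u\}\big),\qquad 0\le u\le1.$$

The function $\mu(B(u))$ is nondecreasing and right-continuous, has jumps of at most $1/n$, and satisfies $\mu(B(0))\le1/n\le\mu(B(1))$. At the first $u$ where it is at least $1/n$, it is therefore at most $2/n$. Take this $B(u)$ as the next cell. Each step removes probability at least $1/n$, so the procedure stops. ∎

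*Proof of Theorem 1.* We show that $R_n\ge V_\sigma/(64n)$ and $R_n\ge V_L/(64n)$. Averaging the two bounds gives the theorem.

**The noise term.** We may assume $V_\sigma>0$. Define

$$q(z):=\frac{\rho^2\sigma^2}{2nV_\sigma},\qquad H:=\{q>1\}\cup\{\sigma\sqrt q>R_{\max}\},$$

so that $\mathbb E_\mu[q]=1/(2n)$. For $z\notin H$ with $q(z)>0$, let the reward be $\sigma/\sqrt q$ with probability $q$, and zero otherwise. Its mean is $\sigma\sqrt q\le R_{\max}$ and its second moment is $\sigma^2$. For all other $z$, let the reward be zero. This distribution belongs to $\mathcal R$.

By Markov's inequality, Cauchy–Schwarz and (2),

$$\mu(q>1)\le\frac1{2n}\le\frac\delta2,\qquad 
\mu(\sigma\sqrt q>R_{\max})\le\mathbb E_\mu\!\left[\frac{\sigma\sqrt q}{R_{\max}}\right]\le\sqrt{\frac{\mathbb E_\mu[\sigma^2/R_{\max}^2]}{2n}}\le\frac\delta2 .$$

This is the only use of the second entry in (2). Under the alternative hypothesis of the theorem, the second probability equals $\mu(\rho\sigma^2>R_{\max}\sqrt{2nV_\sigma})$. It decreases to $\mu(\rho\sigma>0,\ R_{\max}=0)=0$, so it is again at most $\delta/2$ for all large $n$.

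In either case $\mu(H)\le\delta$. Apply Lemma 1 with the single cell $B_1=H^c$. We have $p_1\le1/(2n)$, hence $(1-p_1)^n\ge1/2$. By (1),

$$v_1=\frac{\mathbb E_\mu[\rho^2\sigma^2\mathbf 1_{H^c}]}{\sqrt{2nV_\sigma}}\ge\sqrt{\frac{V_\sigma}{8n}}.$$

Therefore $R_n\ge\frac14\cdot\frac{V_\sigma}{8n}\cdot\frac12=\frac{V_\sigma}{64n}$.

**The context term.** Apply Lemma 1 to the deterministic reward $r=R_{\max}(z)$ and the cells of Lemma 2. Here $v_j=\mathbb E_\mu[w\mathbf 1_{B_j}]$ and $p_j\le2/n$. Since $n\ge16/\delta\ge32$ and $(1-2/n)^n$ increases with $n$,

$$(1-p_j)^n\ge(15/16)^{32}>1/8.$$

For $j<m$ and $z\in B_{j+1}$, the ordering gives $v_j\ge w(z)\mu(B_j)\ge w(z)/n$. Multiplying by $w(z)$ and integrating over $B_{j+1}$ yields $v_jv_{j+1}\ge\frac1n\mathbb E_\mu[w^2\mathbf 1_{B_{j+1}}]$. Hence

$$\sum_{j=1}^m v_j^2\ \ge\ \sum_{j<m}v_jv_{j+1}\ \ge\ \frac{V_L-\mathbb E_\mu[w^2\mathbf 1_{B_1}]}{n}\ \ge\ \frac{V_L}{2n}.$$

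The first step uses $v_jv_{j+1}\le(v_j^2+v_{j+1}^2)/2$. The last uses (1), since $\mu(B_1)\le2/n\le\delta$. Therefore $R_n\ge\frac14\cdot\frac{V_L}{2n}\cdot\frac18=\frac{V_L}{64n}$. ∎

The noise construction uses the fact that $\mathcal R$ constrains only means and variances. It makes no claim about smaller classes, such as the class of Gaussian rewards.

### 2.4 From the lower bound to the optimality of IPS

*Proof of Corollary 1.* Every pair $z=(x,a)$ has $\mu(\{z\})\le\mathcal D_x(\{x\})\le1/n$, so Theorem 1 applies with $L=\mathcal X\times\mathcal A$. The number $\delta$ can be chosen from the laws of the two functions $f$ alone, because $\mathbb E_\mu[f^2\mathbf 1_B]\le T\mu(B)+\mathbb E_\mu[f^2\mathbf 1(f^2>T)]$ for every $T>0$.

For the upper bound, the IPS estimator $\frac1n\sum_i\rho(z_i)r_i$ is unbiased. Its variance is at most $\frac1n\mathbb E_\mu[\rho^2r^2]\le(V_\sigma+V_R)/n$ for every $\mathcal D\in\mathcal R$. ∎

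*Proof of Corollary 2.* If both functions $f$ in the definition of $C_\gamma$ vanish almost surely, the claim is trivial. Otherwise, Jensen's inequality gives $C_\gamma\ge2^{2+\epsilon}$, so $\delta:=C_\gamma^{-1/\epsilon}\le1/2$. For either $f$ and any $B$ with $\mu(B)\le\delta$, Hölder's inequality gives

$$\mathbb E_\mu[f^2\mathbf 1_B]\le\big(\mathbb E_\mu[f^{2+\epsilon}]^2\,\delta^\epsilon\big)^{1/(2+\epsilon)}\le\tfrac12\,\mathbb E_\mu[f^2].$$

With this $\delta$, the assumed bound on $n$ is exactly (2). Apply Theorem 1 with $L=\{\xi_\gamma=1\}$ if $n\gamma\le1$, and with $L=\emptyset$ otherwise. ∎

## 3 Conclusion

We proved the minimax theorem of [1, 10] by switching rewards off at random and adding up the variance left by the cells in which the sample is silent. Reward noise keeps a single large cell silent with constant probability. Rare contexts do the same for many small cells, and sorting them by $\rho R_{\max}$ produces the second moment that appears in the variance bound for IPS. The prior involves only finitely many fair coins, and the same argument covers discrete, continuous and mixed context distributions.

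## References

[1] Anonymous. Optimal and adaptive off-policy evaluation in contextual bandits. Extended abstract submitted to *NIPS*, 2016.

[2] Nikolai S. Bakhvalov. On the approximate calculation of multiple integrals. *Journal of Complexity*, 31(4):502–516, 2015. Translation of the 1959 Russian original.

[3] Luc Devroye, Matthieu Lerasle, Gábor Lugosi, and Roberto I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6):2695–2725, 2016.

[4] Daniel G. Horvitz and Donovan J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260):663–685, 1952.

[5] Lihong Li, Rémi Munos, and Csaba Szepesvári. Toward minimax off-policy value estimation. In *AISTATS*, 2015.

[6] Cong Ma, Banghua Zhu, Jiantao Jiao, and Martin J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.

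[7] Wenlong Mou, Martin J. Wainwright, and Peter L. Bartlett. Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075, 2022.

[8] Erich Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer, 1988.

[9] James M. Robins and Ya'acov Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

[10] Yu-Xiang Wang, Alekh Agarwal, and Miroslav Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. In *ICML*, 2017. arXiv:1612.01205.
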